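\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Gint}{\mathcal{G}^{\tt int}}
\newcommand{\Gext}{\mathcal{G}^{\tt ext}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
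\newcommand{\vw}{\mathbf{w}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mS}{\boldsymbol{\Sigma}}

\begin{document}
\title{Direct Search for Nonsmooth Constrained Optimization at a Cost Polylogarithmic in the Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalty and barrier terms make a merit function steep, and the known complexity bounds for nonsmooth nonconvex minimization grow polynomially with its Lipschitz constant $M$. A randomized direct search is proposed whose cost grows only polylogarithmically with $M$. In dimension $n$, from an initial gap $\Delta$, it finds a Goldstein $(\delta,\epsilon)$-stationary point with $\Ot(n^3\Delta\,\delta^{-1}\epsilon^{-1})$ function evaluations. The best earlier bounds for moderate dimension are $\Ot(nM\Delta\,\delta^{-1}\epsilon^{-2})$ with gradients and $O(nM^2\Delta\,\delta^{-1}\epsilon^{-3})$ without them. For every fixed $n\geq6$, the new bound is optimal up to logarithmic factors. Applied to a penalty-barrier merit function, the method finds strictly feasible approximate KKT points under Lipschitz inequality constraints at the same cost. No constraint qualification is needed, and no function value is required outside the feasible region.
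\end{abstract}

\section{Introduction}
This paper studies how many function evaluations are needed to reach an approximate stationary point of
\begin{equation}
\begin{array}{ll}
\min & f(\vx)\\
\text{s.t.} & g_\ell(\vx)\leq 0,\quad \ell=1,\dots,m,\\
& h_j(\vx)=0,\quad j=1,\dots,p,
\end{array}
\tag{P}\label{P}
\end{equation}
where $\vx\in\R^n$. The functions are Lipschitz continuous black boxes, possibly nonsmooth and nonconvex. Some inequalities may be unrelaxable, so that no values are available where they are violated.

Direct search methods usually reduce~\eqref{P} to the minimization of a merit function. Lewis and Torczon~\cite{LT} used an augmented Lagrangian, and Audet and Dennis~\cite{AD} an extreme barrier. Building on~\cite{BLL}, Brilli, Cust\'odio, Liuzzi, and Silva~\cite{BCLS} combined a logarithmic barrier with an exterior penalty in their algorithm LOG-DS, and proved convergence to KKT points for continuously differentiable data. Their engineering test problem is nonsmooth, and there the fixed poll directions had to be replaced by random ones to reach a good accuracy. An asymptotic theory for nonsmooth data was later given in~\cite{PIP}.

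These results do not bound the number of evaluations. Bounds for direct search are known for smooth functions~\cite{Vic} and for functions with an explicit smoothing~\cite{GV}. They grow polynomially with the Lipschitz constants, which are the quantities that penalties and barriers inflate.

The same obstacle appears in the complexity theory of Lipschitz functions, where the usual target is a $(\delta,\epsilon)$-stationary point in the sense of Goldstein~\cite{Gol}. Let $M$ be the Lipschitz constant and $\Delta$ the initial gap. At a point that is not stationary, some step decreases the function by $\delta\epsilon$, so $\Delta/(\delta\epsilon)$ good steps are enough. The difficulty is to find one. Zhang \emph{et al.}~\cite{Zha} and Davis \emph{et al.}~\cite{Dav} do so with $\Ot(M^2/\epsilon^2)$ gradients, and Kornowski~\cite{Kor1} proved a matching lower bound in a dimension that grows with $1/\epsilon$. For moderate dimension, a cutting plane method in~\cite{Dav} uses $\Ot(nM/\epsilon)$ gradients per step. The factor $M/\epsilon$ is removed there only for weakly convex functions. Kornowski and Shamir~\cite{KS} obtained the total bound $O(nM^2\Delta\delta^{-1}\epsilon^{-3})$ from function values, which may be noisy. Grimmer and Jia~\cite{GJ} treated Lipschitz inequalities, with a KKT bound that also grows with the inverse cube of a constraint qualification modulus. Deterministic methods need a number of evaluations exponential in $n$~\cite{DY,Kor2}.

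\subsection{Contribution}
It is shown here that steepness costs only logarithmic factors. A direct search, called LOG-STEP, finds each good step with $\Ot(n^3)$ evaluations, using only the yes-or-no outcome of a sufficient decrease test (Theorem~\ref{th:main}). Table~\ref{tab} compares the resulting bound with earlier ones. Up to logarithms, it improves on~\cite{KS} when $n\ll M/\epsilon$, and on the gradient-based bounds when $n^2\ll M/\epsilon$. I am not aware of an earlier bound for general Lipschitz functions that is polynomial in $n$ and $\log(M/\epsilon)$ per step.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Reference & Oracle & Calls, divided by $\Delta/(\delta\epsilon)$\\
\midrule
\cite{Zha,Dav} & values and gradients & $(M/\epsilon)^2$\\
\cite{Dav} & values and gradients & $n\,M/\epsilon$\\
\cite{KS} & values & $n\,(M/\epsilon)^2$\\
Theorem~\ref{th:main} & values & $n^3$\\
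\midrule
Lower bound, fixed $n\geq6$ & values and gradients & $1$\\
\bottomrule
\end{tabular}
\caption{Cost of a $(\delta,\epsilon)$-stationary point, up to logarithmic factors. The last row is Proposition~\ref{pr:lower}, a consequence of~\cite{OPW}.}
\label{tab}
\end{table}

The main idea is to draw the step-size uniformly on a logarithmic scale. The probability that a direction passes the test then acts as a logarithmic barrier in the space of directions. Unless a full step already succeeds, this probability increases along every segment leading to an unknown descent direction, at a rate that depends on $M$ only through $\log M$. A Gaussian distribution of poll directions can follow this signal.

Several ingredients have precedents. Lee and Valiant~\cite{LV} minimize star-convex functions by smoothing their logarithm with Gaussians. Here a comparable star-shaped structure is extracted from an arbitrary Lipschitz function. The tilted weight in Lemma~\ref{le:signal} was suggested by the kernel method of Bubeck, Eldan, and Lee~\cite{BEL}, and the potential function is that of Gaussian exponential weights~\cite{HEK}. Shrinking a covariance matrix along failed directions is a known device in evolution strategies~\cite{AH}.

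Section~\ref{se:alg} describes the algorithm and Section~\ref{se:ana} proves the complexity bound. Section~\ref{se:con} derives KKT guarantees for~\eqref{P}, a nearly linear rate under a gradient inequality, and the optimality of the bound. Conclusions are drawn in Section~\ref{se:end}. Moment estimates are deferred to the appendix.

\subsection{Notation}
Vectors and matrices are set in boldface. The norm $\|\cdot\|$ is the Euclidean or the spectral norm, $\Ball(\vx,r)$ is a closed ball, and $\ve_1,\dots,\ve_n$ are the coordinate vectors. Logarithms are natural and $t_+=\max\{t,0\}$. The Clarke subdifferential is denoted by $\partial$, and its calculus is taken from~\cite[Ch.~2]{Cla}. The symbol $\Ot$ hides fixed powers of logarithms of the problem parameters, the tolerances, and the failure probability.

\section{A direct search algorithm for steep merit functions}\label{se:alg}
This section introduces the class of merit functions, states the algorithm, and proves two deterministic properties of its acceptance test.

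\subsection{Merit functions and stationarity}
The algorithm applies to any $Z:\R^n\to\R\cup\{+\infty\}$ and any initial point $\vx_0$ with the following property.

\begin{assumption}\label{as:Z}
There are $\Delta,M,r>0$ such that $Z(\vx_0)-\inf Z\leq\Delta$, and $Z$ is finite and $M$-Lipschitz on $\Ball(\vy,r)$ for every $\vy$ in
\[
\Lev=\{\vy\in\R^n\mid Z(\vy)\leq Z(\vx_0)+\Delta\}.
\]
\end{assumption}

Every globally Lipschitz function that is bounded below qualifies, with any $r$. The assumption implies that $\Lev$ is closed.

\begin{definition}[Stationary point]
For $\vx\in\Lev$, let
\[
\partial_\delta Z(\vx)=\conv\bigcup\{\partial Z(\vy)\mid \vy\in\Ball(\vx,\delta)\cap\Lev\}.
\]
The point $\vx$ is $(\delta,\epsilon)$-stationary if $\dist(\vzero,\partial_\delta Z(\vx))\leq\epsilon$.
\end{definition}

The set $\partial_\delta Z(\vx)$ is a nonempty compact convex subset of $\Ball(\vzero,M)$. Goldstein's definition omits the intersection with $\Lev$, so the present notion implies his. Throughout, the tolerances satisfy $0<\epsilon\leq M$ and $0<\delta\epsilon\leq\Delta$.

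For Problem~\eqref{P}, the inequalities are split as in~\cite{BCLS}. The set $\Gint$ indexes those with $g_\ell(\vx_0)<0$, and $\Gext$ the others. Let
\[
\Omega=\{\vx\mid g_\ell(\vx)\leq0,\ \ell\in\Gint\},\qquad
\Omega^{<}=\{\vx\mid g_\ell(\vx)<0,\ \ell\in\Gint\}.
\]
For a penalty weight $\mu\geq0$, define
\[
\varphi(\vx)=f(\vx)+\mu\Big(\sum_{\ell\in\Gext}g_\ell(\vx)_++\sum_{j=1}^p|h_j(\vx)|\Big).
\]

\begin{assumption}\label{as:P}
The functions in~\eqref{P} are continuous on $\R^n$ and $L$-Lipschitz on $\Omega$, and $\varphi(\vx_0)-\inf_\Omega\varphi\leq\Delta$.
\end{assumption}

Given $0<\tau\leq\min_{\ell\in\Gint}|g_\ell(\vx_0)|$, the merit function is
\begin{equation}\label{eq:merit}
Z(\vx)=\begin{cases}
\displaystyle\varphi(\vx)+2\Delta\sum_{\ell\in\Gint}\Big(\log\frac{\tau}{-g_\ell(\vx)}\Big)_+ & \text{if }\vx\in\Omega^{<},\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
It differs from the one in~\cite{BCLS} in two ways. The penalty is not smoothed, and the barrier has a large weight but acts only on a thin layer. With a small weight, the level sets could come exponentially close to the boundary~\cite[Sec.~2]{HY}.

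\begin{lemma}\label{le:merit}
Under Assumption~\ref{as:P}, the function~\eqref{eq:merit} satisfies Assumption~\ref{as:Z} with
\[
r=\frac{\tau}{6L},\qquad M=L\Big(1+\mu(m+p)+\frac{10m\Delta}{\tau}\Big).
\]
\end{lemma}
\begin{proof}
Since $Z(\vx_0)=\varphi(\vx_0)$ and $Z\geq\inf_\Omega\varphi$, the initial gap is at most $\Delta$. At $\vy\in\Lev$ the sum in~\eqref{eq:merit} is at most $1$, so $g_\ell(\vy)\leq-\tau/e$ for $\ell\in\Gint$. Along a segment of length $r$ issued from $\vy$, one has $g_\ell\leq-\tau/e+\tau/6\leq-\tau/5$ as long as the segment stays in $\Omega$. Hence it never leaves $\Omega$, and this inequality holds on $\Ball(\vy,r)$. Each logarithmic term is therefore $(5L/\tau)$-Lipschitz on that ball.
\end{proof}

\subsection{LOG-STEP algorithm}
Fix an incumbent $\vx$. A direction $\vw\in\R^n$ and a step-size $\alpha\in(0,\delta/2]$ are said to \emph{pass} if
\begin{equation}\label{eq:test}
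\alpha\|\vw\|\leq\alpha+\frac\delta2
\qquad\text{and}\qquad
Z(\vx+\alpha\vw)\leq Z(\vx)+\frac{\delta\epsilon}{8}-\frac{\epsilon\alpha}{2}.
\end{equation}
Write $a(\vw,\alpha)=1$ in that case and $a(\vw,\alpha)=0$ otherwise. Very short steps pass because of the allowance $\delta\epsilon/8$. A pass with the full step-size $\delta/2$ decreases $Z$ by at least $\delta\epsilon/8$.

The parameters of the method are
\begin{equation}\label{eq:par}
\begin{gathered}
\kappa=\max\Big\{\frac{16M}{\epsilon},\frac\delta r\Big\},\qquad
\Lambda=2\log(n\kappa),\\
\sigma=\frac1{8\sqrt n\,\Lambda},\qquad
\eta=\frac1{2^{14}n^2\Lambda^4},\qquad
K=\Big\lceil\frac{8n\Lambda^2}{\eta}\Big\rceil .
\end{gathered}
\end{equation}
Thus $K=O(n^3\Lambda^6)$, and crude estimates of $M$ and $r$ are sufficient.

\bigskip
\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{
\textbf{Procedure POLL}$(\vx)$\par\medskip
Set $\vc_0=\vzero$ and $\mA_0=\mI$.\par\smallskip
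\textbf{For} $j=0,\dots,K-1$ \textbf{do}
\begin{itemize}
\item[] \textbf{Step 1. (Full Step)}\\
Draw $\vu\sim N(\vzero,\mI)$ and set $\vw=\vc_j+\sigma\mA_j\vu$.\\
\textbf{If} $a(\vw,\delta/2)=1$, \textbf{return} $\vx+\frac\delta2\vw$.
\item[] \textbf{Step 2. (Short Step)}\\
Draw $t$ uniformly in $[0,\Lambda]$ and set $\alpha=e^{-t}\delta/2$.\\
\textbf{If} $a(\vw,\alpha)=1$, set $\vc=\vc_j$ and $\mA=\mA_j$.\\
\textbf{Else} set $b=\sigma^{-1}-\sigma(\|\vu\|^2-n-1)$ and
\[
\vc=\vc_j-\eta\, b\,\mA_j\vu,\qquad
\mA=\mA_j\big((1-2\eta)\mI+2\eta\,\vu\vu^\top\big)^{-1/2}.
\]
\item[] \textbf{Step 3. (Safeguard)}\\
Set $\mS=\mA\mA^\top$. \textbf{If} $\|\mS\|\leq2$, set $\vc_{j+1}=\vc$ and $\mA_{j+1}=\mA$.\\
\textbf{Else} set $\vc_{j+1}=(\mI+\mS)^{-1}\vc$ and $\mA_{j+1}=(\mI+\mS^{-1})^{-1/2}$.
\end{itemize}
\textbf{EndFor}\par\smallskip
\textbf{Return} failure.
}}

\bigskip
\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{
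\textbf{Algorithm LOG-STEP}\par\medskip
\textbf{Data.} $\vx_0$, tolerances $\delta,\epsilon$, the parameters~\eqref{eq:par}, and $\beta\in(0,1)$.\par\smallskip
\textbf{For} $k=0,1,2,\dots$ \textbf{do}
\begin{itemize}
\item[] Call POLL$(\vx_k)$ up to $N_k=\lceil100\log((k+1)(k+2)/\beta)\rceil$ times.\\
\textbf{If} a call returns a point, take it as $\vx_{k+1}$.\\
\textbf{Else} stop and output $\vx_k$.
\end{itemize}
\textbf{EndFor}
}}
\bigskip

All random draws are independent. Only \textbf{Step 1} moves the incumbent. \textbf{Step 2} learns from failures: it shrinks the distribution along the failed sample, inflates it slightly in the other directions, and, since typically $b>0$, moves its center away from the sample. \textbf{Step 3} ensures that $\|\mA_j\|\leq\sqrt2$ for all $j$. A trial point with $Z=+\infty$ simply fails the test, so no value is needed where an unrelaxable constraint is violated.

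The probability that a given $\vw$ passes in Step 2 is $\psi(\vw)/\Lambda$, where
\begin{equation}\label{eq:psi}
\psi(\vw)=\int_{e^{-\Lambda}\delta/2}^{\delta/2}a(\vw,\alpha)\,\frac{d\alpha}{\alpha}\in[0,\Lambda].
\end{equation}
For illustration, suppose that the test fails along $\vw$ exactly where one affine constraint $g$ is violated, and that the violation begins within the range of integration. Then $\psi(\vw)$ equals $\log(-g(\vx))-\log(\nabla g^\top\vw)$ up to a constant. In this sense $\psi$ is a logarithmic barrier, viewed as a function of the direction.

\subsection{Preliminary results}
Fix $\vx$ with $Z(\vx)\leq Z(\vx_0)$. Trial points that pass belong to the closed set $\Lev$, on which $Z$ is continuous, so $a$ is Borel measurable. The analysis uses two more constants,
\[
R=\sqrt{8n\Lambda},\qquad V=2R^2/\sigma^2=2^{10}n^2\Lambda^3 .
\]
Since $\kappa\geq16$, the definitions give
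\begin{equation}\label{eq:rel}
\Lambda\geq5.5,\qquad 16n\leq n\kappa=e^{\Lambda/2},\qquad
\sigma^2R^2=\frac1{8\Lambda},\qquad n\sigma^2\leq\frac1{1900},\qquad \eta V=\frac1{16\Lambda}.
\end{equation}

\begin{lemma}\label{le:short}
If $\|\vw\|\leq2R$ and $\alpha\leq e^{-\Lambda}\delta$, then $a(\vw,\alpha)=1$.
\end{lemma}
\begin{proof}
For $\Lambda\geq5.5$ one has $32\Lambda\leq e^\Lambda$, so $2R\leq\sqrt n\,e^{\Lambda/2}\leq e^\Lambda/\kappa$. Hence
\[
\alpha\|\vw\|\leq\delta/\kappa\leq\min\{r,\ \delta/16,\ \delta\epsilon/(16M)\},
\]
and $Z(\vx+\alpha\vw)\leq Z(\vx)+\delta\epsilon/16$. As $\alpha\leq\delta/8$, both conditions in~\eqref{eq:test} hold.
\end{proof}

The next lemma is the only place where nonstationarity is used. It says that bringing a direction closer to a descent direction by some factor allows the step-size to grow by the same factor.

\begin{lemma}\label{le:mono}
Suppose that $\vx$ is not $(\delta,\epsilon)$-stationary. There is a unit vector $\vd$ such that every $\vz$ in
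\[
\Dd=\Big\{\tfrac34\vd\pm\tfrac4\kappa\ve_i\ \Big|\ i=1,\dots,n\Big\}
\]
satisfies $\|\vz\|\leq1$ and
\begin{equation}\label{eq:mono}
a(\vw,\alpha)\leq a\big(\vz+e^{-t}(\vw-\vz),\,e^t\alpha\big)
\end{equation}
for all $\vw\in\R^n$, $\alpha>0$, and $t\geq0$ with $e^t\alpha\leq\delta/2$.
\end{lemma}
\begin{proof}
Let $\bar\vs$ be the element of least norm in $\partial_\delta Z(\vx)$ and let $\vd=-\bar\vs/\|\bar\vs\|$. Then $\vs^\top\vd\leq-\|\bar\vs\|<-\epsilon$ for all $\vs\in\partial_\delta Z(\vx)$. Since $4/\kappa\leq\epsilon/(4M)\leq1/4$, each $\vz\in\Dd$ satisfies $\|\vz\|\leq1$ and
\begin{equation}\label{eq:desc}
\vs^\top\vz\leq-\epsilon/2\qquad\text{for all }\vs\in\partial_\delta Z(\vx).
\end{equation}

Assume that $a(\vw,\alpha)=1$. Put $\alpha'=e^t\alpha$ and $\vy(s)=\vx+\alpha\vw+s\vz$ for $0\leq s\leq\alpha'-\alpha$. Then
\begin{equation}\label{eq:len}
\|\vy(s)-\vx\|\leq\alpha+s+\delta/2\leq\delta,
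\end{equation}
and $Z(\vy(0))\leq Z(\vx)+\delta\epsilon/8<Z(\vx_0)+\Delta$. Let $s^*$ be the largest $s\leq\alpha'-\alpha$ for which $\vy([0,s])\subset\Lev$. Lebourg's mean value theorem and~\eqref{eq:desc} give
\[
Z(\vy(s^*))\leq Z(\vy(0))-\epsilon s^*/2<Z(\vx_0)+\Delta .
\]
By continuity of $Z$ at $\vy(s^*)$, this forces $s^*=\alpha'-\alpha$. Therefore
\[
Z(\vy(s^*))\leq Z(\vx)+\delta\epsilon/8-\epsilon\alpha'/2 .
\]
Finally, $\vy(s^*)=\vx+\alpha'\vw'$ with $\vw'=\vz+e^{-t}(\vw-\vz)$. Together with~\eqref{eq:len}, this shows that $(\vw',\alpha')$ passes.
\end{proof}

\section{Complexity analysis}\label{se:ana}
Until Proposition~\ref{pr:poll}, the point $\vx$ is not $(\delta,\epsilon)$-stationary and $\Dd$ is the set from Lemma~\ref{le:mono}. The progress of a state $(\vc,\mA)$ toward $\vz\in\Dd$ is measured by
\begin{equation}\label{eq:pot}
\Phi(\vz;\vc,\mA)=\tfrac12\|\vzeta\|^2+\log|\det\mA|,\qquad \vzeta=\mA^{-1}(\vz-\vc).
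\end{equation}
Up to a constant, this is minus the logarithm of the density of $N(\vc,\mA\mA^\top)$ at $\vz$. For $\vu\sim N(\vzero,\mI)$, write
\[
\vw=\vc+\sigma\mA\vu,\qquad \xi=\vu^\top\vzeta,\qquad q=\|\vu\|^2,\qquad b=\sigma^{-1}-\sigma(q-n-1),
\]
and let $P(\vc,\mA)=\Prob(a(\vw,\delta/2)=1)$ be the probability that the full step succeeds. The effect of an update on $\Phi$ will be expressed through
\begin{align*}
B&=\xi^2-\|\vzeta\|^2-(q-n)+b\,\xi,\\
H&=\tfrac12b^2q+2|b\,\xi|\,|q-1|+\eta\, b^2q\,|q-1|+2n+2(q-1)^2 .
\end{align*}
Lemma~\ref{le:mom} in the appendix shows that
\begin{equation}\label{eq:mom}
\E B=0,\qquad \E B^2\leq V,\qquad \E H^2\leq V^2\qquad\text{whenever }\|\vzeta\|\leq R.
\end{equation}

The following lemma is the core of the argument. If full steps rarely succeed, then the outcome of the short step is correlated with $B$.

\begin{lemma}\label{le:signal}
Let $\vz\in\Dd$, $\|\mA\|\leq\sqrt2$, $\|\vzeta\|\leq R$, and $P(\vc,\mA)\leq1/50$. Then
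\[
\E[\psi(\vw)B]\geq1/2 .
\]
\end{lemma}
\begin{proof}
Let $s_1=\log(\delta/2)$, $s_0=s_1-\Lambda$, and $\tilde a(\vu,s)=a(\vc+\sigma\mA\vu,e^s)$. The direction $\vz$ corresponds to $\bar\vu=\vzeta/\sigma$, so~\eqref{eq:mono} reads
\begin{equation}\label{eq:mono2}
\tilde a(\vu,s)\leq\tilde a\big(\bar\vu+e^{-t}(\vu-\bar\vu),\,s+t\big),\qquad t\geq0,\ s+t\leq s_1 .
\end{equation}
With $\phi$ the standard Gaussian density, define
\[
\omega(\vu)=(1+\sigma\xi)_+\,\phi(\vu),\qquad
\omega_t(\vu)=e^{nt}\omega\big(\bar\vu+e^t(\vu-\bar\vu)\big),
\]
and $I(s)=\int\omega(\vu)\,\tilde a(\vu,s)\,d\vu$. Multiplying~\eqref{eq:mono2} by $\omega\geq0$, integrating, and changing variables gives
\begin{equation}\label{eq:inc}
I(s)-I(s+t)\leq\int(\omega_t-\omega)(\vu)\,\tilde a(\vu,s+t)\,d\vu .
\end{equation}
Integration over $s\in[s_0,s_1-t]$ and division by $t$ yield
\begin{equation}\label{eq:avg}
\frac1t\int_{s_0}^{s_0+t}I(s)\,ds-\frac1t\int_{s_1-t}^{s_1}I(s)\,ds
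\leq\int\frac{\omega_t-\omega}{t}(\vu)\int_{s_0+t}^{s_1}\tilde a(\vu,s)\,ds\,d\vu .
\end{equation}

Let $t\downarrow0$, starting with the right-hand side. The inner integral tends uniformly to $\psi(\vw)$. Where $\sigma\xi<-1$, the quotient $(\omega_t-\omega)/t$ tends to zero. Where $\sigma\xi>-1$, it tends to
\[
n\omega+\nabla\omega^\top(\vu-\bar\vu)
=\phi\Big[(1+\sigma\xi)\Big(n-q+\frac\xi\sigma\Big)+\sigma\xi-\|\vzeta\|^2\Big]=\phi B .
\]
The function $\omega$ is locally Lipschitz, and both $\omega$ and its gradient are bounded by a polynomial times $\phi$. The convergence therefore holds in $L^1$, by dominated convergence. So the right-hand side of~\eqref{eq:avg} tends to $\E[\psi(\vw)B\,\ind_{\sigma\xi>-1}]$.

On the left-hand side, Lemma~\ref{le:short} gives $I(s)\geq\E[(1+\sigma\xi)_+\ind_{\|\vw\|\leq2R}]$ for $s\leq s_0+\log2$. Moreover,~\eqref{eq:inc} gives $I(s)\leq I(s_1)+\|\omega_{s_1-s}-\omega\|_{L^1}$, and the last term vanishes as $s\uparrow s_1$. Consequently,
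\begin{equation}\label{eq:weak}
\E[\psi(\vw)B\,\ind_{\sigma\xi>-1}]\geq
\E\Big[(1+\sigma\xi)_+\big(1-\ind_{\|\vw\|>2R}-a(\vw,\delta/2)\big)\Big].
\end{equation}

Now $\|\vc\|\leq\|\vz\|+\|\mA\vzeta\|\leq1+\sqrt2R$ and $R>6$. Hence $\|\vw\|\leq2R$ whenever $\sigma^2q\leq1$, and Markov's inequality gives $\Prob(\|\vw\|>2R)\leq n\sigma^2\leq1/50$. Also, $\E(1+\sigma\xi)_+\geq1$ and $\E(1+\sigma\xi)^2\leq2$. By the Cauchy--Schwarz inequality, the right-hand side of~\eqref{eq:weak} is at least $1-2\sqrt{2/50}=3/5$.

It remains to remove the indicator on the left. The Gaussian tail bound gives $\Prob(\sigma\xi\leq-1)\leq e^{-1/(2\sigma^2R^2)}=e^{-4\Lambda}$. From~\eqref{eq:psi}, \eqref{eq:rel}, and~\eqref{eq:mom},
\[
\big|\E[\psi(\vw)B\,\ind_{\sigma\xi\leq-1}]\big|\leq\Lambda\sqrt V e^{-2\Lambda}
=32n\Lambda^{5/2}e^{-2\Lambda}\leq2\Lambda^{5/2}e^{-3\Lambda/2}\leq\frac1{10}. \qedhere
\]
\end{proof}

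The update in Step 2 was chosen so that its first-order effect on $\Phi$ is $\eta B$, simultaneously for all $\vz$.

\begin{lemma}\label{le:drift}
Let $\vz\in\Dd$, and let $D$ be the change in $\Phi(\vz;\cdot)$ caused by Step~2 from a state satisfying the hypotheses of Lemma~\ref{le:signal}, with $\vu\sim N(\vzero,\mI)$. Then
\[
\E D\leq-\frac{\eta}{4\Lambda},\qquad \E D^2\leq\frac{\eta}{8\Lambda}.
\]
Moreover, Step~3 never increases $\Phi(\vz;\cdot)$.
\end{lemma}
\begin{proof}
If the short step passes, then $D=0$. Otherwise $\vzeta$ is replaced by $\mG(\vzeta+\eta b\vu)$, where $\mG$ is the positive definite square root of $\mI+2\eta(\vu\vu^\top-\mI)$. Expanding the square, $\frac12\|\vzeta\|^2$ changes by
\[
\eta\big(b\,\xi+\xi^2-\|\vzeta\|^2\big)+\eta^2\Big(\tfrac12b^2q+2b\,\xi(q-1)+\eta\,b^2q(q-1)\Big).
\]
The term $\log|\det\mA|$ changes by
\[
-\tfrac{n-1}2\log(1-2\eta)-\tfrac12\log\big(1+2\eta(q-1)\big).
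\]
Since $|\log(1+s)-s|\leq s^2$ for $s\geq-1/2$, this differs from $-\eta(q-n)$ by at most $\eta^2(2n+2(q-1)^2)$. In both cases, therefore,
\[
\big|D-\eta\,(1-a(\vw,\alpha))B\big|\leq\eta^2H .
\]
Given $\vu$, the mean of $a(\vw,\alpha)$ is $\psi(\vw)/\Lambda$. Lemma~\ref{le:signal}, \eqref{eq:rel}, and~\eqref{eq:mom} then give
\[
\E D\leq-\frac\eta\Lambda\E[\psi(\vw)B]+\eta^2V\leq-\frac\eta{2\Lambda}+\frac\eta{16\Lambda}\leq-\frac\eta{4\Lambda},
\]
and $\E D^2\leq(\eta\sqrt V+\eta^2V)^2\leq2\eta^2V=\eta/(8\Lambda)$.

When $\|\mS\|>2$, Step 3 multiplies the density of $N(\vc,\mS)$ by $e^{-\|\cdot\|^2/2}$ and divides it by the normalizing constant
\[
J=\det(\mI+\mS)^{-1/2}\exp\big(-\tfrac12\vc^\top(\mI+\mS)^{-1}\vc\big)\leq3^{-1/2}.
\]
Thus $\Phi$ changes by $\frac12\|\vz\|^2+\log J\leq\frac12(1-\log3)<0$.
\end{proof}

The potential cannot keep decreasing at all points of $\Dd$, because a Gaussian density cannot be very large at all of them.

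\begin{lemma}\label{le:floor}
For any state $(\vc,\mA)$, let $Q=\max_{\vz\in\Dd}\|\mA^{-1}(\vz-\vc)\|$. Then
\[
\max_{\vz\in\Dd}\Phi(\vz;\vc,\mA)\geq\frac{Q^2}4-\frac{n\Lambda}2 .
\]
\end{lemma}
\begin{proof}
The vector $8\ve_i/\kappa$ is a difference of two elements of $\Dd$, so $\|\mA^{-1}\ve_i\|\leq Q\kappa/4$. Hadamard's inequality and $\log s\leq s$ give
\[
-\log|\det\mA|\leq n\log\frac{Q\kappa}4
=\frac n2\log\frac{Q^2}{2n}+n\log\frac{\sqrt{2n}\,\kappa}4
\leq\frac{Q^2}4+\frac{n\Lambda}2 .
\]
The claim follows from~\eqref{eq:pot}.
\end{proof}

\begin{proposition}\label{pr:poll}
Let Assumption~\ref{as:Z} hold and let $Z(\vx)\leq Z(\vx_0)$. Given $Z(\vx)$, a call to {\rm POLL}$(\vx)$ uses at most $2K$ evaluations, and any point it returns has value at most $Z(\vx)-\delta\epsilon/8$. If $\vx$ is not $(\delta,\epsilon)$-stationary, a point is returned with probability at least $1/100$.
\end{proposition}
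\begin{proof}
Only the last claim needs a proof. Consider the states $(\vc_j,\mA_j)$, $0\leq j\leq K$, generated when the return instruction in Step 1 is ignored. Let $\mathcal F_j$ be generated by the draws made before iteration $j$. Denote by $P_j$, $Q_j$, and $\Phi_j(\vz)$ the quantities attached to state $j$, and define the stopping time
\[
T=\min\{j\mid j=K,\ \text{or}\ Q_j>R,\ \text{or}\ P_j>1/50\}.
\]
For $j<T$, Lemma~\ref{le:drift} applies conditionally on $\mathcal F_j$ to every $\vz\in\Dd$. With $D_j(\vz)$ the corresponding increment, set
\[
Y(\vz)=\sum_{j<T}\big(D_j(\vz)-\E[D_j(\vz)\mid\mathcal F_j]\big).
\]
Martingale increments are orthogonal and $K\leq9n\Lambda^2/\eta$, so
\[
\E Y(\vz)^2\leq K\eta/(8\Lambda)\leq9n\Lambda/8 .
\]
By Chebyshev's inequality and a union bound over the $2n$ elements of $\Dd$, the event $\max_{\vz\in\Dd}Y(\vz)<n\Lambda$ has probability at least $1-9/(4\Lambda)\geq1/2$.

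On this event, since $\Phi_0(\vz)\leq1/2$,
\[
\Phi_T(\vz)<\frac12+n\Lambda-\frac{T\eta}{4\Lambda}\qquad\text{for all }\vz\in\Dd .
\]
Lemma~\ref{le:floor} then gives
\[
\frac{Q_T^2}4+\frac{T\eta}{4\Lambda}<\frac12+\frac32n\Lambda\leq2n\Lambda .
\]
Hence $Q_T<R$ and $T<K$, which leaves only $P_T>1/50$.

The event $\{T<K,\ P_T>1/50\}$ thus has probability at least $1/2$, and it is determined by the draws made before iteration $T$. Conditionally on it, the full step of iteration $T$ passes with probability at least $1/50$. In that case the actual procedure returns a point at iteration $T$ or earlier.
\end{proof}

The main result follows.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:Z} hold, $0<\epsilon\leq M$, $0<\delta\epsilon\leq\Delta$, and $\beta\in(0,1)$. Algorithm {\rm LOG-STEP} always stops after at most
\[
C\,n^3\,\frac{\Delta}{\delta\epsilon}\,
\log^6\!\Big(n\max\Big\{\frac{16M}\epsilon,\frac\delta r\Big\}\Big)\,
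\log\frac{2\Delta}{\beta\delta\epsilon}
\]
evaluations of $Z$, where $C$ is an absolute constant. Its output $\vx$ satisfies $Z(\vx)\leq Z(\vx_0)$ and is $(\delta,\epsilon)$-stationary with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
Every iteration but the last decreases $Z$ by at least $\delta\epsilon/8$. Hence only indices $k\leq8\Delta/(\delta\epsilon)$ occur. Iteration $k$ costs at most $2KN_k$ evaluations, which gives the bound. By Proposition~\ref{pr:poll}, the probability of stopping at iteration $k$ at a nonstationary point is at most $e^{-N_k/100}\leq\beta/((k+1)(k+2))$. These bounds sum to $\beta$.
\end{proof}

\section{Consequences of the complexity bound}\label{se:con}

\subsection{Approximate KKT points}
The Lipschitz constant of the merit function~\eqref{eq:merit} grows like $1/\tau$. By Theorem~\ref{th:main}, the layer on which the barrier acts can now be made extremely thin at little cost. For $\vx\in\Omega^<$ and $\ell\in\Gint$, let
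\begin{align*}
\Ss_0(\vx)&=\conv\bigcup\{\partial\varphi(\vy)\mid\vy\in\Ball(\vx,\delta)\cap\Omega^<\},\\
\Ss_\ell(\vx)&=\conv\bigcup\{\partial g_\ell(\vy)\mid\vy\in\Ball(\vx,\delta)\cap\Omega^<,\ g_\ell(\vy)\geq-\tau\},
\end{align*}
and let $\mathcal A(\vx)$ be the set of $\ell\in\Gint$ for which $\Ss_\ell(\vx)$ is nonempty.

\begin{theorem}\label{th:kkt}
Let Assumption~\ref{as:P} hold, $\epsilon\leq L$, and $\delta\epsilon\leq\Delta$. Applied to~\eqref{eq:merit}, {\rm LOG-STEP} outputs a point $\vx\in\Omega^<$ after $\Ot(n^3\Delta\,\delta^{-1}\epsilon^{-1})$ evaluations. For given $\Delta$, the bound depends on $m$, $p$, $\mu$, $L$, and $1/\tau$ only through logarithms. With probability at least $1-\beta$, there are $\vs_0\in\Ss_0(\vx)$, $\vs_\ell\in\Ss_\ell(\vx)$, and $\lambda_\ell\geq0$ such that
\begin{equation}\label{eq:kkt}
\Big\|\vs_0+\sum_{\ell\in\mathcal A(\vx)}\lambda_\ell\vs_\ell\Big\|\leq\epsilon .
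\end{equation}
\end{theorem}
\begin{proof}
The evaluation bound follows from Lemma~\ref{le:merit} and Theorem~\ref{th:main}. Each barrier term is a nondecreasing locally Lipschitz function of $g_\ell$, and vanishes when $g_\ell\leq-\tau$. The sum and chain rules therefore give, for $\vy\in\Lev$,
\[
\partial Z(\vy)\subset\partial\varphi(\vy)+\sum_{\ell\in\Gint:\ g_\ell(\vy)\geq-\tau}[0,+\infty)\,\partial g_\ell(\vy).
\]
A convex combination of such vectors over $\vy\in\Ball(\vx,\delta)\cap\Lev$ has the form in~\eqref{eq:kkt}. At a $(\delta,\epsilon)$-stationary point, one of these combinations has norm at most $\epsilon$.
\end{proof}

Suppose that~\eqref{P} has only inequalities and that $\vx_0$ is strictly feasible. Then $\varphi=f$, the output is strictly feasible, and~\eqref{eq:kkt} is an approximate KKT condition with multiplier one on the objective. No constraint qualification was used, so the other multipliers may be large.

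A qualification serves only to bound them. Take $\tau\leq L\delta$, so that $g_\ell(\vx)\geq-2L\delta$ for $\ell\in\mathcal A(\vx)$. If every convex combination of the vectors $\vs_\ell$ has norm at least $\sigma_0$, as follows from the condition assumed in~\cite{GJ}, then~\eqref{eq:kkt} gives $\sum_\ell\lambda_\ell\leq(L+\epsilon)/\sigma_0$. The bound in~\cite[Thm.~2]{GJ} is then of order $\Delta L^5\sigma_0^{-3}\delta^{-1}\epsilon^{-3}$ gradient evaluations, whereas $\sigma_0$ does not enter Theorem~\ref{th:kkt}.

In the presence of penalized constraints, Theorem~\ref{th:kkt} concerns $\varphi$, and their approximate feasibility needs a further assumption. For smooth data, the extended Mangasarian--Fromovitz qualification used in~\cite{BCLS} is enough. It holds at $\vx$ if the vectors $\nabla h_j(\vx)$ are linearly independent and some $\vd$ orthogonal to all of them satisfies $\nabla g_\ell(\vx)^\top\vd<0$ whenever $g_\ell(\vx)\geq0$.

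\begin{corollary}\label{co:smooth}
Suppose that the functions in~\eqref{P} have locally Lipschitz gradients, that $\Omega$ is compact, and that the extended qualification holds on $\Omega$. For every sufficiently large fixed $\mu$ there is a constant $C'$ with the following property. For all small $\epsilon$, {\rm LOG-STEP} with $\delta=\tau=\epsilon$ uses $\Ot(n^3\epsilon^{-2})$ evaluations, and with probability at least $1-\beta$ its output $\vx\in\Omega^<$ admits multipliers $\lambda\geq0$ and $\nu$ for which
\[
\Big\|\nabla f(\vx)+\sum_\ell\lambda_\ell\nabla g_\ell(\vx)+\sum_j\nu_j\nabla h_j(\vx)\Big\|,\quad
g_\ell(\vx)_+,\quad |h_j(\vx)|,\quad \lambda_\ell|g_\ell(\vx)|
\]
are all at most $C'\epsilon$.
\end{corollary}
\begin{proof}
By compactness, Assumption~\ref{as:P} holds and the gradients are $\Gamma$-Lipschitz on $\Omega$ for some $\Gamma$. There are also $\sigma_0,\tau_0>0$ such that
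\begin{equation}\label{eq:cq}
\Big\|\sum_\ell\lambda_\ell\nabla g_\ell(\vx)+\sum_j\nu_j\nabla h_j(\vx)\Big\|\geq\sigma_0(\|\lambda\|_1+\|\nu\|_1)
\end{equation}
for all $\vx\in\Omega$, all $\nu$, and all $\lambda\geq0$ supported on $\{\ell\mid g_\ell(\vx)\geq-\tau_0\}$. Otherwise, a limit of normalized multipliers would contradict the qualification.

Every element of $\partial\varphi(\vy)$ equals $\nabla f(\vy)$ plus a combination of the gradients at $\vy$ of the penalized constraints. The coefficient of $\nabla h_j(\vy)$ lies in $[-\mu,\mu]$ and equals $\mu\operatorname{sign}h_j(\vy)$ if $h_j(\vy)\neq0$. That of $\nabla g_\ell(\vy)$ lies in $[0,\mu]$, equals $\mu$ if $g_\ell(\vy)>0$, and vanishes if $g_\ell(\vy)<0$. Define $\nu_j$, and $\lambda_\ell$ for $\ell\in\Gext$, by averaging these coefficients with the weights that produce $\vs_0$ in~\eqref{eq:kkt}. Set $\lambda_\ell=0$ for $\ell\in\Gint\setminus\mathcal A(\vx)$.

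Replacing each gradient by its value at $\vx$ shows that the first quantity in the statement is at most $\epsilon+\Gamma\epsilon(1+\|\lambda\|_1+p\mu)$. Moreover, $\lambda_\ell>0$ implies $g_\ell(\vx)\geq-(1+L)\epsilon$. For small $\epsilon$, inequality~\eqref{eq:cq} then gives $\|\lambda\|_1+\|\nu\|_1\leq2L/\sigma_0$.

Let $\mu>2L/\sigma_0$. If $|h_j(\vx)|>L\epsilon$, then $h_j$ has a constant sign on $\Ball(\vx,\delta)\cap\Omega$ and $|\nu_j|=\mu$, which is impossible. In the same way, $g_\ell(\vx)\leq L\epsilon$ for $\ell\in\Gext$. All four estimates follow.
\end{proof}

The order $\epsilon^{-2}$ is known for exact penalty methods that use derivatives~\cite{CGT}. Corollary~\ref{co:smooth} shows that a direct search attains it, up to logarithms, without building models.

\subsection{A nearly linear rate}
Davis and Jiang~\cite{DJ} identified a gradient inequality under which exact Goldstein steps converge linearly. To compute good steps quickly, they use gradients and a smooth substructure of the function. With POLL, the inequality alone is sufficient.

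\begin{corollary}\label{co:linear}
Let Assumption~\ref{as:Z} hold and let $Z^*=\inf Z$. Suppose that there are known $\gamma\in(0,1]$ and $\bar\delta>0$ such that every $\vx$ with $Z(\vx)\leq Z(\vx_0)$ admits $\delta_\vx\in(0,\bar\delta]$ with
\[
\delta_\vx\dist(\vzero,\partial_{\delta_\vx}Z(\vx))\geq\gamma\,(Z(\vx)-Z^*).
\]
Then, for $\varepsilon\in(0,\Delta)$, a point with $Z(\vx)-Z^*\leq\varepsilon$ can be found with probability at least $1-\beta$ using $\Ot(n^3/\gamma)$ evaluations. In particular, the cost is polynomial in $\log(1/\varepsilon)$.
\end{corollary}
\begin{proof}
Run one stage for each $G=\Delta,\Delta/2,\Delta/4,\dots$ larger than $\varepsilon$. A stage consists of $\lceil16/\gamma\rceil$ rounds. In a round, call POLL at the incumbent $N$ times for each pair
\[
\delta=2^{-i}\bar\delta\geq\frac{\gamma G}{4M},\qquad \epsilon=\frac{\gamma G}{4\delta},\qquad i=0,1,\dots,
\]
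and move to the first point returned, if any. There are logarithmically many pairs. They satisfy $\epsilon\leq M$, $\delta\epsilon\leq\Delta$, and $\kappa\leq\max\{64M\bar\delta/(\gamma\varepsilon),\bar\delta/r\}$.

If $Z(\vx)-Z^*>G/2$, then $\delta_\vx>\gamma G/(2M)$, so one pair has $\delta\in(\delta_\vx/2,\delta_\vx]$. For this pair, $\dist(\vzero,\partial_\delta Z(\vx))>\gamma G/(2\delta_\vx)>\epsilon$. By Proposition~\ref{pr:poll}, the round decreases $Z$ by at least $\gamma G/32$, except with probability $e^{-N/100}$. Barring such exceptions, a stage that starts with a gap of at most $G$ ends with a gap of at most $G/2$. It suffices to take $N=\lceil100\log(N'/\beta)\rceil$, where $N'$ is the total number of rounds.
\end{proof}

\subsection{Optimality in fixed dimension}
Ou, Paudice, and Wang~\cite[Thm.~4]{OPW} proved the following for each fixed $n\geq6$. Consider the functions $F:\R^n\to\R$ with $\Gamma$-Lipschitz gradient and $F(\vx_0)-\inf F\leq\Delta$. Any randomized algorithm that finds a point with $\|\nabla F\|\leq\bar\epsilon$ with probability at least $2/3$ on all of them needs, in the worst case, $\widetilde\Omega(\Gamma\Delta/\bar\epsilon^{\,2})$ expected evaluations of $(F,\nabla F)$, as $\Gamma\Delta/\bar\epsilon^{\,2}\to\infty$.

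\begin{proposition}\label{pr:lower}
Fix $n\geq6$ and let $U=\Delta/(\delta\epsilon)\to\infty$. On the class defined by Assumption~\ref{as:Z} with $r=\delta$ and $M=3\epsilon\sqrt U$, the randomized complexity of finding a $(\delta,\epsilon)$-stationary point with probability $2/3$ is $U$, up to powers of $\log U$. The lower bound holds even if gradients are available.
\end{proposition}
\begin{proof}
The upper bound is Theorem~\ref{th:main}. For the lower bound, take $\Gamma=\epsilon/\delta$ and let $F$ be as above. On $\Lev$ one has $\|\nabla F\|^2\leq2\Gamma(F-\inf F)\leq4\epsilon^2U$. Within distance $\delta$ of $\Lev$, therefore, $\|\nabla F\|\leq2\epsilon\sqrt U+\epsilon\leq M$, so $F$ belongs to the class. A $(\delta,\epsilon)$-stationary point of $F$ satisfies $\|\nabla F\|\leq\epsilon+\Gamma\delta=2\epsilon$. The cited theorem applies with $\bar\epsilon=2\epsilon$ and $\Gamma\Delta/\bar\epsilon^{\,2}=U/4$.
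\end{proof}

\section{Conclusions}\label{se:end}
The steepness of a penalty-barrier merit function need not slow down a direct search by more than logarithmic factors, even for nonsmooth nonconvex data. Step-sizes drawn on a logarithmic scale make failed trials informative enough to find a Goldstein descent step in $\Ot(n^3)$ evaluations. This gives the order $\delta^{-1}\epsilon^{-1}$, which is optimal up to logarithms in every fixed dimension $n\geq6$. The same order holds for approximate KKT points under unrelaxable Lipschitz inequalities.

The results are theoretical. The constants in~\eqref{eq:par} were chosen to keep the proofs short and are too conservative for computation, and function values are assumed exact. Whether the factor $n^3$ can be lowered remains open.

\appendix
\section{A technical result}
\begin{lemma}\label{le:mom}
If $\|\vzeta\|\leq R$, then $\E B=0$, $\E B^2\leq V$, and $\E H^2\leq V^2$.
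\end{lemma}
\begin{proof}
One has $\E\xi^2=\|\vzeta\|^2$ and $\E q=n$, and $b\,\xi$ is odd in $\vu$. Hence $\E B=0$.

Write $|X|_k=(\E|X|^k)^{1/k}$. For an integer $k\geq1$, $\E u_1^{2k}=(2k-1)!!\leq k^k$. Thus
\[
|q|_k\leq kn,\qquad |q-1|_k\leq(k+1)n,\qquad |q-n-1|_k\leq(k+2)n,\qquad |\xi|_8\leq2R .
\]
By~\eqref{eq:rel}, $\sigma R\leq1/6$ and $n\sigma^2\leq1/1900$. It follows that
\[
|b|_8\leq\frac{1+10n\sigma^2}{\sigma}\leq\frac{1.01}\sigma,\qquad
|b\,\xi|_2\leq\frac R\sigma+\sigma|\xi|_4\,|q-n-1|_4\leq\frac{1.01R}\sigma .
\]
The variances of $\xi^2$ and $q$ are $2\|\vzeta\|^4$ and $2n$, so
\[
|B|_2\leq\sqrt2R^2+\sqrt{2n}+\frac{1.01R}\sigma\leq2R^2+\frac{1.01R}\sigma\leq\frac{1.35R}\sigma\leq\sqrt V .
\]
Finally, H\"older's inequality gives
\begin{align*}
|H|_2&\leq\tfrac12|b|_8^2|q|_4+2|b|_8|\xi|_8|q-1|_4+\eta|b|_8^2|q|_8|q-1|_8+2n+2|q-1|_4^2\\
&\leq\frac n{\sigma^2}\big(3+21\sigma R+74\eta n+52n\sigma^2\big)\leq\frac{9n}{\sigma^2}\leq\frac{16n\Lambda}{\sigma^2}=V. \qedhere
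\end{align*}
\end{proof}

\end{document}
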